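# A Duality Principle for the Legendre Transform between Random Obstacles

Claude

*Autonomous unpublished manuscript*

We extend Peskir's duality principle for the Legendre transform from two continuous functions to two adapted processes in a general filtration. The processes are assumed to be càdlàg, dominated by an integrable variable, left-continuous over stopping times, equal at both ends of the time interval, and strictly separated in between. The common value of the two biconjugates is the only process between the obstacles with a càdlàg drift that falls only on the lower obstacle and rises only on the upper one. It is a shortest adapted path when length is computed from conditional increments, and it minimises every convex functional of the drift at once. If the obstacles may touch, the duality relation can fail. A unique shortest path still exists whenever some path has finite length, and it is a limit of biconjugates.

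*Mathematics Subject Classification 2020.* Primary 49N15, 60G40, 91A55. Secondary 60G48, 93E20.

*Key words and phrases:* Legendre transform, random obstacles, shortest adapted path, taut string, optimal stopping game, Nash equilibrium, Bank–El Karoui representation, quasimartingale.

## 1. Introduction

This paper carries the *duality principle* for the Legendre transform, and the *shortest path* that it produces, from obstacles known in advance to random obstacles that are revealed as time passes.

Let $G\le H$ be continuous functions on $[0,1]$ that agree at $0$ and $1$. Call a straight line $\ell$ *upper at $p$* if $\ell\ge G$ on some interval $[a,b]\ni p$ and $\ell\ge H$ at $a$ and $b$. Call it *lower at $p$* if $\ell\le H$ on such an interval and $\ell\le G$ at its ends. In its geometric form, the duality principle of Peskir [17, Theorem 4.1] reads

$$\inf_{\ell\text{ upper at }p}\ell(p)=\sup_{\ell\text{ lower at }p}\ell(p).\tag{1.1}$$

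The two sides are the biconjugate of $G$ in the presence of $H$ and the biconjugate of $H$ in the presence of $G$. Their common value traces the shortest path between the graphs [17, Theorem 5.1]. This path, the *taut string*, is also known to minimise every convex functional of the derivative (see e.g. [16]).

Suppose now that $G$ and $H$ are stochastic processes and that the path must be adapted. The taut string of each trajectory is then of no use, because it anticipates the future. The proof in [17] does not carry over either. It identifies the two sides of (1.1) with extremal superharmonic and subharmonic functions, which increase with the obstacles. In the random setting, raising both obstacles can *lower* the shortest path (Remark 4.7).

Sexton [20] developed (1.1) analytically for stopping games of one-dimensional diffusions. Envelope constructions with one obstacle were given by Kosmala and Moriarty [10] for nonlinear expectations and by Moriarty [15] in several dimensions. In these papers the obstacles are deterministic functions of the state. The closest result for random obstacles is the representation theorem of Bank and El Karoui [1] (see also [14]). It builds a stochastic convex envelope of *one* obstacle from a one-parameter family of optimal stopping problems, and we borrow the idea of such a family. Parametrised stopping games appear in bounded variation control [3], [7], and Guo and Tomecek [6] assemble such controls level by level from switching problems, much as we assemble the slope below. The adapted strings of Lifshits and Setterqvist [13] are absolutely continuous and solve a different problem, since our paths may have a martingale part.

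We take a line of slope $x$ to be a martingale plus $xt$, and consider the game values

$$Y^x_p=\operatorname*{ess\,inf}_{\sigma\ge p}\,\operatorname*{ess\,sup}_{\tau\ge p}\,\mathsf E\big[x(p-\tau\wedge\sigma)+G_\tau I(\tau\le\sigma)+H_\sigma I(\sigma<\tau)\,\big|\,\mathcal F_p\big].\tag{1.2}$$

Let $\mathcal A^H_p$ be the set of slopes $x$ for which $Y^x$, followed backwards from $p$, meets $H$ before $G$, and define $\mathcal A^G_p$ symmetrically. Assume that the obstacles satisfy the regularity and endpoint condition (A) and the separation condition (B) of Section 2. We prove in Section 4 that, almost surely,

$$\inf_{x\in\mathcal A^H_p}Y^x_p=\sup_{x\in\mathcal A^G_p}Y^x_p\qquad\text{for all }p\in(0,1).\tag{1.3}$$

No Markov property is assumed, and there need not be a quasimartingale between the obstacles. For deterministic obstacles (1.3) implies (1.1). We then characterise the common value by the behaviour of its drift, which gives a two-obstacle counterpart of the theorem of Bank and El Karoui. Both results are proved for curved lines as well.

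In Section 5 we show that the common value is a shortest adapted path and minimises all convex functionals of the drift simultaneously. Condition (B) cannot be dropped from (1.3), but the existence and uniqueness of the shortest path are proved without it, provided that some path has finite length.

The results cover obstacles $g(t,X_t)$ and $h(t,X_t)$, where $X$ is any Feller process (for instance a Lévy process in $\mathbb R^d$) and $g\le h$ are bounded continuous functions that agree exactly when $t\in\{0,1\}$. The variable $p$ is always time. We do not claim a formula for the values (1.2) as functions of the state.

## 2. Optimal stopping games

This section fixes the hypotheses and collects the facts about stopping games that are needed later.

1\. Let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le1},\mathsf P)$ satisfy the usual conditions. Stopping times take values in $[0,1]$. Unless stated otherwise we assume both of the following.

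**(A)** The processes $G\le H$ are adapted and càdlàg, $G_0=H_0$, $G_1=H_1$, and $\Gamma:=\sup_t(|G_t|+|H_t|)$ is integrable. Moreover $G_{\tau_n}\to G_\tau$ and $H_{\tau_n}\to H_\tau$ a.s. whenever stopping times $\tau_n$ increase to $\tau$.

**(B)** Almost surely $G_t<H_t$ for all $t\in(0,1)$.

A *path* is an adapted càdlàg process $F$ with $G\le F\le H$. Put $W=H-G$. By (A) every path is dominated by $\Gamma$ and is a.s. continuous at $0$ and $1$, and

$$\mathsf E(W_\delta+W_{1-\delta})\to0\quad\text{as }\delta\downarrow0.\tag{2.1}$$

The times $\inf\{t\ge\delta:W_t\le1/n\}$ increase to a time at which $W$ vanishes, and by (B) this time is $1$. Hence

$$\inf_{\delta\le t\le1-\delta}W_t>0\quad\text{a.s. for every }\delta\in(0,1/2).\tag{2.2}$$

2\. Let $f_s(x)$ be progressively measurable for each $x\in\mathbb R$, with $\mathsf E\int_0^1|f_s(x)|\,ds<\infty$. Assume that $x\mapsto f_s(x)$ is an increasing bijection of $\mathbb R$ for every $(\omega,s)$. Put $C^x_t=\int_0^tf_s(x)\,ds$. The *straight case* is $f_s(x)=x$. For stopping times $\tau,\sigma\ge\rho$ set

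$$\mathsf M^x_\rho(\tau,\sigma)=\mathsf E\big[C^x_\rho-C^x_{\tau\wedge\sigma}+G_\tau I(\tau\le\sigma)+H_\sigma I(\sigma<\tau)\,\big|\,\mathcal F_\rho\big].$$

3\. We use the following known results, none of which needs (B).

**(K1)** (Lepeltier and Maingueneau [12]; see [9] for càdlàg payoffs of class (D).) For each $x$ there is a path $Y^x$ such that, for every stopping time $\rho$,

$$Y^x_\rho=\operatorname*{ess\,inf}_{\sigma\ge\rho}\,\operatorname*{ess\,sup}_{\tau\ge\rho}\mathsf M^x_\rho(\tau,\sigma)=\operatorname*{ess\,sup}_{\tau\ge\rho}\,\operatorname*{ess\,inf}_{\sigma\ge\rho}\mathsf M^x_\rho(\tau,\sigma).$$

For $\varepsilon>0$ the process $Y^x-C^x$ is a submartingale from $\rho$ to $\inf\{t\ge\rho:Y^x_t\le G_t+\varepsilon\}$ and a supermartingale from $\rho$ to $\inf\{t\ge\rho:Y^x_t\ge H_t-\varepsilon\}$.

**(K2)** (Rao [19]; see [5, Chapters VI–VII].) Let $F$ be adapted, càdlàg and of class (D). Put $\operatorname{Var}(F)=\sup\sum_i\mathsf E|\mathsf E(F_{t_i}-F_{t_{i-1}}\mid\mathcal F_{t_{i-1}})|$, where the supremum is over partitions of $[0,1]$. Then $F$ is a *quasimartingale*, meaning $\operatorname{Var}(F)<\infty$, if and only if $F=M+A$ with $M$ a martingale and $A$ predictable, null at $0$ and of integrable variation. In that case $\operatorname{Var}(F)=\mathsf E\int_0^1|dA|$.

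**(K3)** (Bismut [2]; see [8], [9] for a general filtration.) If some path is a quasimartingale, then so is $Y^x-C^x$. Its predictable part $R^x$ satisfies $dR^x\le0$ on $\{Y^x_-<H_-\}$ and $dR^x\ge0$ on $\{Y^x_->G_-\}$.

Results (K2) and (K3) are used only in Theorem 5.2.

4\. Define

$$\tau^x_\rho=\inf\{t\ge\rho:Y^x_t=G_t\}\quad\&\quad\sigma^x_\rho=\inf\{t\ge\rho:Y^x_t=H_t\}.$$

Both infima are attained, by right-continuity and because $G_1=H_1$.

**Lemma 2.1.** (i) *The process $Y^x-C^x$ is a submartingale on $[\rho,\tau^x_\rho]$ and a supermartingale on $[\rho,\sigma^x_\rho]$.*

(ii) *Even without* (B)*, versions can be chosen so that, off one null set, $x\mapsto Y^x$ is nonincreasing and continuous in the uniform norm.*

**Proof.** (i) Drop $x$ from the notation. The times $\tau_n=\inf\{t\ge\rho:Y_t\le G_t+1/n\}$ increase to some $\bar\tau\le\tau_\rho$, and $Y_{\tau_n}\to G_{\bar\tau}$ by (A). Put

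$$\theta_n=\bar\tau\wedge\inf\{t\ge\tau_n:Y_t\ge H_t-1/n\}.$$

Then $Y_{\theta_n}\to Y_{\bar\tau}$. This is clear if $\bar\tau=1$ or if $\tau_n=\bar\tau$ eventually. In the remaining case $Y_{\bar\tau-}=G_{\bar\tau-}<H_{\bar\tau-}$ by (2.2), so $\theta_n=\bar\tau$ eventually.

The supermartingale inequality on $[\tau_n,\theta_n]$ gives $\mathsf EY_{\bar\tau}\le\mathsf EG_{\bar\tau}$ in the limit. Thus $\bar\tau=\tau_\rho$ and $Y_{\tau_n}\to Y_{\tau_\rho}$. The submartingale property on $[\rho,\tau_n]$ now extends to $[\rho,\tau_\rho]$ by dominated convergence. The other claim is proved in the same way.

(ii) For $x<x'$, comparison of the payoffs gives

$$0\le Y^x_t-Y^{x'}_t\le\mathsf E(C^{x'}_1-C^x_1\mid\mathcal F_t).\tag{2.3}$$

Let $w_\varepsilon$ be the modulus of continuity of $x\mapsto C^x_1$ on $[-N,N]$. It is integrable and decreases to $0$ as $\varepsilon\downarrow0$. By Doob's inequality and monotonicity, $\sup_t\mathsf E(w_\varepsilon\mid\mathcal F_t)\to0$ a.s. So $x\mapsto Y^x$ is a.s. locally uniformly continuous on the rationals, and by (2.3) its continuous extension is a version of $Y^x$ for every $x$. $\square$

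We use these versions throughout. The words *by symmetry* refer to replacing $(G,H,f_s(x),Y^x)$ with $(-H,-G,-f_s(-x),-Y^{-x})$, which preserves the hypotheses and Lemma 2.1.

## 3. Legendre transform

1\. In the straight deterministic case with $H$ absent, $Y^x_p=\sup_{y\ge p}[x(p-y)+G(y)]$. This is the part of the classical expression for the biconjugate that lies to the right of $p$. The part to the left will enter through a restriction on the slope. For $p\in(0,1)$ define the random *admissible sets*

$$\mathcal A^H_p=\{x:\ Y^x_s=H_s\text{ and }Y^x>G\text{ on }[s,p],\text{ for some }s\in(0,p]\},\tag{3.1}$$

$$\mathcal A^G_p=\{x:\ Y^x_s=G_s\text{ and }Y^x<H\text{ on }[s,p],\text{ for some }s\in(0,p]\}.\tag{3.2}$$

We call such a time $s$ a *witness*. The biconjugates of $G$ in the presence of $H$, and of $H$ in the presence of $G$, are

$$G^{**}_H(p)=\inf_{x\in\mathcal A^H_p}Y^x_p\quad\&\quad H^G_{**}(p)=\sup_{x\in\mathcal A^G_p}Y^x_p.\tag{3.3}$$

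We say that $x$ *enters* $\mathcal A^H$ at time $r$ if $x\in\mathcal A^H_r$ and $x\notin\mathcal A^H_t$ for all $t<r$ close to $r$.

**Lemma 3.1.** *Off one null set the following hold for all $x$ and all $p\in(0,1)$.*

(a) *The sets $\mathcal A^H_p$ and $\mathcal A^G_p$ are disjoint. The first is closed downwards and the second is closed upwards.*

(b) *If $Y^x$ meets $G$ or $H$ in $(0,p]$, then $x\in\mathcal A^H_p\cup\mathcal A^G_p$.*

(c) *The process $t\mapsto I(x\in\mathcal A^H_t)$ is adapted and right-continuous, and has finitely many jumps on compact subintervals of $(0,1)$. If $x$ enters $\mathcal A^H$ at $r$, then $Y^x_r=H_r$. The same holds with $G$ in place of $H$.*

**Proof.** If $x$ belonged to both sets, the later witness would violate the condition attached to the earlier one. The rest of (a) follows from the monotonicity of $Y^x$ in $x$.

Since $Y^x-G$ is càdlàg, (2.2) allows us to cover any compact subinterval of $(0,1)$ by finitely many consecutive intervals $[a,b)$ on each of which $Y^x$ meets at most one obstacle. For (b), take the last such interval that contains a meeting time not exceeding $p$. That time is a witness.

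The indicator in (c) is nondecreasing on an interval where $G$ is not met, and nonincreasing on an interval where $H$ is not met. So it has finitely many jumps on compact sets. If $x\in\mathcal A^H_p$, then $Y^x>G$ on some $[p,p+\varepsilon]$ and the witness persists there. If $x\notin\mathcal A^H_p$, then $Y^x<H$ on some $[p,p+\varepsilon]$, and a witness for a time in that interval would also serve for $p$. This proves right-continuity.

The same covering shows that $\{x\in\mathcal A^H_p\}$ is the union of the events $\{\sigma^x_q\le p<\tau^x_{\sigma^x_q}\}$ over rational $q\in(0,1)$, which gives adaptedness. Finally, at a time of entry $r$ the only possible witness is $r$ itself. $\square$

2\. We now compare (3.3) with (1.1). Take the straight case with a trivial filtration, and let $x\in\mathcal A^H_p$ have witness $s$. By Lemma 2.1 the function $y\mapsto Y^x_y-xy$ is nondecreasing on $[s,p]$ and nonincreasing on $[p,\sigma^x_p]$. The line $y\mapsto Y^x_p+x(y-p)$ therefore dominates $Y^x$ on $[s,\sigma^x_p]$, so it is upper at $p$. Likewise each $x\in\mathcal A^G_p$ gives a lower line through $(p,Y^x_p)$.

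An upper line dominates a lower line at both ends of the intersection of their intervals, and hence at $p$. It follows that

$$H^G_{**}(p)\le\sup_{\ell\text{ lower at }p}\ell(p)\le\inf_{\ell\text{ upper at }p}\ell(p)\le G^{**}_H(p).\tag{3.4}$$

## 4. Duality principle

1\. We return to a general filtration and a general $f$.

**Theorem 4.1 (Duality principle).** *Assume* (A) *and* (B)*. There is a real-valued adapted càdlàg process $\xi$ on $(0,1)$ such that, almost surely, for all $p\in(0,1)$ we have $\sup\mathcal A^H_p=\inf\mathcal A^G_p=\xi_p$ and*

$$G^{**}_H(p)=H^G_{**}(p)=Y^{\xi_p}_p.\tag{4.1}$$

**Proof.** *The admissible sets leave no gap.* Fix rationals $x<x'$ and put

$$\theta=\inf\{t>0:Y^x_t=H_t\text{ or }Y^{x'}_t=G_t\}.$$

On $(0,\theta)$ we have $G<Y^{x'}\le Y^x<H$. By Lemma 2.1 both $Y^x-C^x$ and $Y^{x'}-C^{x'}$ are martingales on $[\delta,\theta\vee\delta]$. Subtracting, and using $0\le Y^x-Y^{x'}\le W$, we get

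$$\mathsf E\int_\delta^{\theta\vee\delta}\big(f_s(x')-f_s(x)\big)\,ds\le\mathsf EW_\delta .$$

The integrand is strictly positive, so letting $\delta\downarrow0$ gives $\theta=0$ a.s. By Lemma 3.1(b), for every $p$ one of $x,x'$ lies in $\mathcal A^H_p\cup\mathcal A^G_p$. The complement of this union is an interval by Lemma 3.1(a), so it has at most one point.

*The admissible sets are nonempty.* For any stopping times $\rho_n$, Lemma 2.1 gives

$$\mathsf E\int_{\rho_n}^{\tau^n_{\rho_n}}\big(f_s(n)-f_s(0)\big)\,ds\le2\,\mathsf E\Gamma+\mathsf E\int_0^1|f_s(0)|\,ds .$$

The integrand on the left is nonnegative and increases to $\infty$ with $n$. Hence

$$\mathsf E(\tau^n_{\rho_n}-\rho_n)\to0.\tag{4.2}$$

Fix a rational $\delta\in(0,1)$. By (4.2) and monotonicity, $\tau^n_\delta\downarrow\delta$ a.s. The times $\sigma_n=\sigma^n_\delta$ increase to some $\sigma\ge\delta$, and we claim that $\sigma=1$. With $\tau_n=\tau^n_{\sigma_n}$, Lemma 2.1 and $f(n)\ge f(0)$ yield

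$$\mathsf EH_{\sigma_n}\le\mathsf E\Big[G_{\tau_n}-\int_{\sigma_n}^{\tau_n}f_s(0)\,ds\Big].\tag{4.3}$$

By (4.2) we have $\tau_n\to\sigma$ a.s. along a subsequence. If $\sigma_n<\sigma$ for all $n$, then $G$ is continuous at $\sigma$ by (A). Otherwise $\tau_n\ge\sigma$ eventually. In both cases $G_{\tau_n}\to G_\sigma$ along the subsequence. Thus (4.3) gives $\mathsf EH_\sigma\le\mathsf EG_\sigma$, and $\sigma=1$ by (B).

Consequently, given a compact subset of $(\delta,1)$, for large $n$ we have $\tau^n_\delta\le p<\sigma^n_\delta$ for all $p$ in that set, and so $n\in\mathcal A^G_p$. By symmetry $-n\in\mathcal A^H_p$ for large $n$.

*Conclusion.* We have shown that $\xi_p:=\sup\mathcal A^H_p=\inf\mathcal A^G_p$ is locally bounded on $(0,1)$. By Lemma 3.1(c) it is adapted and right-continuous, and it crosses any interval of levels finitely often on compact sets. Hence it is càdlàg. Now (4.1) follows from Lemma 2.1(ii). $\square$

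Write $L_p$ for the common value (4.1), and put $L_0=G_0$ and $L_1=G_1$. By Lemma 2.1(ii), $L$ is a path. We call it the *biconjugate of $G$ and $H$*.

**Remark 4.2.** Theorem 4.1 and (3.4) give (1.1). If the deterministic obstacles touch inside $(0,1)$, one applies the theorem on each component of $\{G<H\}$. At a touching point (1.1) is immediate on taking $a=b=p$.

For random obstacles (B) cannot be omitted. Let $T$ be an exponential time in its natural filtration, and take the straight case with $H_t=-G_t=(1-t)I(t\ge T)$. Then (A) holds, since $T$ is totally inaccessible. For $t\ge T$ we have $Y^x_t=-x(1-t)$ if $|x|\le1$, and no time before $T$ is a witness. On $\{T\le p\}$ this gives $\mathcal A^H_p=(-\infty,-1]$ and $\mathcal A^G_p=[1,\infty)$. Thus $G^{**}_H(p)=1-p$, whereas $H^G_{**}(p)=-(1-p)$.

**Remark 4.3.** Put $a_t=\sup\{x:Y^x_t=H_t\}$ and $b_t=\inf\{x:Y^x_t=G_t\}$. Then (3.1), (3.2) and Theorem 4.1 give

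$$\xi_p=\sup_{0<s\le p}\Big(a_s\wedge\inf_{s\le r\le p}b_r\Big)=\inf_{0<s\le p}\Big(b_s\vee\sup_{s\le r\le p}a_r\Big).$$

This has the form of the two-sided Skorokhod map of [11] and [4]. As in [17], the value at $p$ can be found without first computing $L$ at any other point.

2\. We next identify $L$ without reference to the games. For an adapted càdlàg process $\zeta$ on $(0,1)$, and for $\delta\in(0,1/2)$ and $N\ge1$, put

$$\rho_{\delta,N}(\zeta)=(1-\delta)\wedge\inf\{t\ge\delta:|\zeta_t|>N\}.$$

This equals $1-\delta$ for all large $N$. We call $\zeta$ a *slope* of the path $F$ if $F_t-\int_\delta^tf_s(\zeta_s)\,ds$ is a martingale on $[\delta,\rho_{\delta,N}(\zeta)]$ for all $\delta$ and $N$. The pair $(F,\zeta)$ is *taut* if in addition, almost surely, for all $0<s\le t<1$,

$$F>G\text{ on }[s,t]\ \Rightarrow\ \zeta_{s-}\le\zeta_t\quad\&\quad F<H\text{ on }[s,t]\ \Rightarrow\ \zeta_{s-}\ge\zeta_t.\tag{4.4}$$

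In the straight deterministic case this says that $F$ is convex where it is above $G$ and concave where it is below $H$.

**Theorem 4.4.** *Under* (A) *and* (B) *the pair $(L,\xi)$ is taut, and it is the only taut pair.*

Uniqueness, and later the minimality of length, rest on the following estimate.

**Lemma 4.5.** *Let $D$ be the difference of two paths and let $Z$ be adapted and càdlàg on $(0,1)$. Suppose that $Z_{s-}\le Z_t$ whenever $D>0$ on $[s,t]$, and that $Z_{s-}\ge Z_t$ whenever $D<0$ on $[s,t]$. Given $a<b$ and a stopping time $\rho$ with values in $[\delta,1-\delta]$, put $\beta_0=\delta$ and*

$$\alpha_k=\rho\wedge\inf\{t\ge\beta_{k-1}:Z_t>b\}\quad\&\quad\beta_k=\rho\wedge\inf\{t\ge\alpha_k:Z_t<a\}.$$

*Then $\bigcup_k[\alpha_k,\beta_k)$ contains $\{Z>b\}\cap[\delta,\rho)$ and is contained in $\{Z\ge a\}$, and for all $n$*

$$\sum_{k=1}^n(D_{\beta_k}-D_{\alpha_k})\le W_\delta+W_\rho.\tag{4.5}$$

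**Proof.** Since $Z$ is càdlàg, $\alpha_k=\rho$ eventually, and the two inclusions follow. Terms with $\alpha_k=\rho$ vanish.

Suppose that $\beta_k<\rho$. Then $\beta_k>\alpha_k$, so $Z_{\beta_k-}\ge a$. If $D_{\beta_k}>0$, then $D>0$ on some $[\beta_k,\beta_k+\varepsilon]$. This forces $Z\ge a$ there, contrary to the definition of $\beta_k$. Hence $D_{\beta_k}\le0$. In the same way $D_{\alpha_k}\ge0$ when $\delta<\alpha_k<\rho$.

The only remaining contributions come from $\alpha_1=\delta$ and from at most one $k$ with $\alpha_k<\beta_k=\rho$. They are bounded using $|D|\le W$. $\square$

**Proof of Theorem 4.4.** *The process $\xi$ is a slope of $L$.* We round the slope down to a grid, so that every change of slope moves the process upwards. Let $\eta_t$ be the largest element of $\mathcal A^H_t\cap2^{-n}\mathbb Z$. Then $\xi-2^{-n}\le\eta\le\xi$. By Lemma 3.1(c) and the local boundedness of $\xi$, the process $\eta$ is an adapted right-continuous step process with finitely many jumps on compact sets. At each jump time $r$,

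$$Y^{\eta_r}_r\ge Y^{\eta_{r-}}_r.\tag{4.6}$$

For a downward jump this is monotonicity in $x$. At an upward jump $\eta_r$ enters $\mathcal A^H$, so the left side equals $H_r$.

Take stopping times $\delta\le\rho\le\rho'\le\rho_{\delta,N}(\xi)$. Put $\theta_0=\rho$, and let $\theta_{k+1}$ be the minimum of $\rho'$ and the first jump time of $\eta$ after $\theta_k$. On $\{\theta_k<\rho'\}$ the variable $\eta_{\theta_k}$ takes finitely many values. Where it equals $x$ we have $Y^x>G$ on $[\theta_k,\theta_{k+1})$, so $\theta_{k+1}\le\tau^x_{\theta_k}$. Lemma 2.1 and (4.6) give

$$\mathsf E\big[Y^{\eta_{\theta_{k+1}}}_{\theta_{k+1}}-Y^{\eta_{\theta_k}}_{\theta_k}\big]\ge\mathsf E\int_{\theta_k}^{\theta_{k+1}}f_s(\eta_s)\,ds .$$

Sum over $k$, noting that $\theta_k=\rho'$ eventually, and then let $n\to\infty$. Dominated convergence applies because $|\eta|\le N+1$ on $[\rho,\rho')$. We obtain

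$$\mathsf E\big[G^{**}_H(\rho')-G^{**}_H(\rho)\big]\ge\mathsf E\int_\rho^{\rho'}f_s(\xi_s)\,ds .$$

By symmetry the reverse inequality holds for $H^G_{**}$. By (4.1) we have equality for $L$, which is the required martingale property.

*The pair satisfies* (4.4). Suppose that $\xi_{s-}<x<\xi_t$. Then $x$ enters $\mathcal A^H$ at some $r\in[s,t]$. Every $z\in\mathcal A^H_r$ with $z\ge x$ enters at the same time, so $Y^z_r=H_r$. Hence $L_r=G^{**}_H(r)=H_r$. This proves the second implication in (4.4). The first follows by symmetry, using $L=H^G_{**}$.

*Uniqueness.* Let $(F,\zeta)$ and $(F',\zeta')$ be taut. Where $F>F'$ we have $F>G$ and $F'<H$, and similarly with the roles reversed. So Lemma 4.5 applies to $D=F-F'$ and $Z=\zeta-\zeta'$. Take $a=0<b$ and $\rho=\rho_{\delta,N}(\zeta)\wedge\rho_{\delta,N}(\zeta')$. Taking expectations in (4.5) gives

$$\mathsf E\int_\delta^\rho\big(f_s(\zeta_s)-f_s(\zeta'_s)\big)\,I(Z_s>b)\,ds\le\mathsf E(W_\delta+W_\rho).$$

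Let $N\to\infty$ and then $\delta\downarrow0$. By (2.1) we get $Z\le b$ almost everywhere. Letting $b\downarrow0$, exchanging the two pairs and using right-continuity, we find $\zeta=\zeta'$. Then $D$ is a martingale on $[\delta,1-\delta]$ for every $\delta$, so $\mathsf E|D_t|\le\mathsf EW_{1-\delta}\to0$ for each $t\in(0,1)$. $\square$

**Remark 4.6 (Nash equilibrium).** Fix $p\in(0,1)$ and put

$$\tau_*=1\wedge\inf\{t\ge p:\xi_t<\xi_p\}\quad\&\quad\sigma_*=1\wedge\inf\{t\ge p:\xi_t>\xi_p\}.$$

By (4.4) and right-continuity, $L_{\tau_*}=G_{\tau_*}$ and $L_{\sigma_*}=H_{\sigma_*}$. Work on any event $\{|\xi_p|\le K\}$. By Theorem 4.4 and dominated convergence, $L_t-\int_p^tf_s(\xi_p)\,ds$ is a submartingale on $[p,\tau_*]$ and a supermartingale on $[p,\sigma_*]$. Since $G\le L\le H$, optional sampling gives

$$\mathsf M^{\xi_p}_p(\tau,\sigma_*)\le L_p\le\mathsf M^{\xi_p}_p(\tau_*,\sigma)\quad\text{for all }\tau,\sigma\ge p.$$

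Thus $(\tau_*,\sigma_*)$ is a Nash equilibrium of the game with the current slope.

**Remark 4.7 (Failure of comparison).** Take the straight case. Let the filtration be trivial before time $1/2$, when an event $B$ of probability $1/2$ is revealed. For $k\in\{0,1\}$ put $K_t=k(2t-1)^+I_B$ and

$$G_t=K_t-2\min(t,1-t)\quad\&\quad H_t=K_t+2\min(t,1-t).$$

The process $\mathsf E(K_1\mid\mathcal F_t)-k(1-t)/2$ lies between the obstacles and has constant slope $k/2$. By Theorem 4.4 it equals $L$. Off $B$ we get $L_t=-k(1-t)/2$ for $t\ge1/2$. So passing from $k=0$ to $k=1$ raises both obstacles and lowers $L$ there. The taut string of the individual trajectory is identically zero off $B$.

## 5. Shortest path

1\. Until Remark 5.4 we consider the straight case. For a path $F$ and a partition $\pi=(t_i)$ of $[0,1]$ put

$$v^\pi_t=\frac{\mathsf E(F_{t_i}-F_{t_{i-1}}\mid\mathcal F_{t_{i-1}})}{t_i-t_{i-1}}\quad\text{for }t\in[t_{i-1},t_i).$$

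For a convex function $\phi:\mathbb R\to\mathbb R$ define

$$\Lambda_\phi(F)=\sup_\pi\,\mathsf E\int_0^1\phi(v^\pi_t)\,dt.\tag{5.1}$$

The *length* of $F$ is $\Lambda_\phi(F)$ with $\phi(v)=\sqrt{1+v^2}$. For a continuous deterministic $F$ it is the Euclidean length of the graph. Martingale fluctuations add nothing to it, and it is finite exactly when $F$ is a quasimartingale.

Write $V_y(F)$ for (5.1) with $\phi(v)=|v-y|$, so that $V_y(F)=\operatorname{Var}\big((F_t-yt)_t\big)$. As a function of $y$ this is either $1$-Lipschitz or identically infinite. The number $m=\mathsf E(F_1-F_0)$ is the same for all paths.

For an integrable variable $v$ with mean $m$, Taylor's formula gives

$$\mathsf E\phi(v)=\phi(m)+\tfrac12\int\big(\mathsf E|v-y|-|m-y|\big)\,\phi''(dy).\tag{5.2}$$

Apply this to $v^\pi$ on $\Omega\times[0,1]$. By Jensen's inequality the expectations in (5.1) increase under refinement. Hence one refining sequence of partitions attains $V_y(F)$ for all rational $y$, and so for all $y$. Monotone convergence yields

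$$\Lambda_\phi(F)=\phi(m)+\tfrac12\int\big(V_y(F)-|m-y|\big)\,\phi''(dy).\tag{5.3}$$

**Theorem 5.1.** *Assume* (A) *and* (B)*. Then $\Lambda_\phi(L)\le\Lambda_\phi(F)$ for every path $F$ and every convex $\phi:\mathbb R\to\mathbb R$. In particular $L$ is a shortest path. Its length, finite or not, equals $\mathsf E\int_0^1\sqrt{1+\xi_t^2}\,dt$.*

**Proof.** By (4.4), Lemma 4.5 applies to $D=L-F$ and $Z=\xi$. Take $a=y<b$ and $\rho=\rho_{\delta,N}(\xi)$. Since $\xi$ is a slope of $L$, (4.5) gives

$$\mathsf E\sum_{k=1}^n\int_{\alpha_k}^{\beta_k}(\xi_t-y)\,dt\le\mathsf E\sum_{k=1}^n\big[F_{\beta_k}-F_{\alpha_k}-y(\beta_k-\alpha_k)\big]+\mathsf E(W_\delta+W_\rho).\tag{5.4}$$

Round the stopping times in the sum on the right up to the points of a dyadic partition $\pi$. That sum becomes $\sum_iI_i\,[F_{t_i}-F_{t_{i-1}}-y(t_i-t_{i-1})]$ with $\mathcal F_{t_{i-1}}$-measurable indicators $I_i$. Its expectation is at most

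$$\mathsf E\int_0^1(v^\pi_t-y)^+dt\le\tfrac12\big(V_y(F)+m-y\big).$$

By right-continuity and dominated convergence the same bound holds without rounding. Now let $n\to\infty$, $N\to\infty$, $\delta\downarrow0$ and $b\downarrow y$ in (5.4). We get

$$\mathsf E\int_0^1(\xi_t-y)^+dt\le\tfrac12\big(V_y(F)+m-y\big).$$

Adding the symmetric inequality gives

$$\mathsf E\int_0^1|\xi_t-y|\,dt\le V_y(F).\tag{5.5}$$

If $\xi$ is not integrable, then $V_y\equiv\infty$ for every path, and the claims follow from (5.3). If $\xi$ is integrable, then $L_t-\int_0^t\xi_s\,ds$ is a martingale on $[0,1]$ by dominated convergence. Hence $V_y(L)\le\mathsf E\int_0^1|\xi_t-y|\,dt$, and equality holds in (5.5) for $F=L$. The claims now follow from (5.2) and (5.3). $\square$

2\. We finally prove uniqueness and remove the separation condition. Assume only (A). The widened obstacles $G_t-t(1-t)/n$ and $H_t+t(1-t)/n$ satisfy (A) and (B). Let $L^n$ be their biconjugate and $\xi^n$ its slope. The word *path* still refers to $G$ and $H$.

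**Theorem 5.2.** *Assume* (A)*, and suppose that some path has finite length. Then there is exactly one shortest path $U$. It minimises $\Lambda_\phi$ for every convex $\phi:\mathbb R\to\mathbb R$, and $L^n\to U$ in $L^1(\mathsf P\times dt)$. If* (B) *holds, then $U=L$.*

**Proof.** *Existence.* By Theorem 5.1 the numbers $V_y(L^n)$ increase to a limit $c_y$, and $c_y\le V_y(F)$ for every path $F$. In particular $c_y<\infty$.

The variables $L^n_t$ are dominated by $\Gamma+1$. Along a subsequence they converge weakly in $L^1$, for every rational $t$, to an $\mathcal F_t$-measurable variable $\tilde U_t\in[G_t,H_t]$. The $L^1$ norm is weakly lower semicontinuous, so the sums defining $V_y(\tilde U)$ over rational partitions are at most $c_y$. Thus $\tilde U$ is a quasimartingale on the rationals, that is, a difference of two supermartingales there.

Its right limits, with $U_1=G_1$, therefore form a path $U$. Approximating the interior points of any partition from the right by rationals gives $V_y(U)\le c_y$. So $U$ minimises every $V_y$, and by (5.3) it minimises every $\Lambda_\phi$.

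Now let $F$ be any shortest path. For length, $\phi''$ has a strictly positive density, so (5.3) and continuity in $y$ force $V_y(F)=c_y$ for all $y$. Write $F=M+A$ as in (K2), and let $\zeta$ be the density of the absolutely continuous part of $A$. We show that $L^n\to F$.

*The slopes $\xi^n$ converge to $\zeta$ in measure.* The process $(F+L^n)/2$ lies between the widened obstacles, so $V_y((F+L^n)/2)\ge V_y(L^n)$. The singular part of $A$ cancels in $V_y(F)+V_y(L^n)-2V_y((F+L^n)/2)$, and we obtain

$$\mathsf E\int_0^1\big(|\zeta_t-y|+|\xi^n_t-y|-|\zeta_t+\xi^n_t-2y|\big)\,dt\le c_y-V_y(L^n)\to0.$$

The integrand is nonnegative. It equals $2\min(|\zeta_t-y|,|\xi^n_t-y|)$ when $y$ lies between $\zeta_t$ and $\xi^n_t$. If $|\zeta_t|\le K$ and $|\xi^n_t-\zeta_t|\ge3\varepsilon$, it is at least $2\varepsilon$ for one of the finitely many $y\in\varepsilon\mathbb Z$ with $|y|\le K+2\varepsilon$. The claim follows.

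*Almost everywhere $F_t=Y^{\zeta_t}_t$.* Fix a rational $y$, put $D=F-Y^y$, and take $R^y$ from (K3). Define a predictable process $\kappa$ with values $\pm1$ by $\kappa=\operatorname{sgn}D_-$ on $\{D_-\ne0\}$ and $\kappa=-dR^y/|dR^y|$ on $\{D_-=0\}$. Since $D_->0$ implies $Y^y_-<H_-$, and $D_-<0$ implies $Y^y_->G_-$, (K3) gives $\kappa\,dR^y=-|dR^y|$ throughout.

The Meyer–Tanaka formula [18, Chapter IV] holds with either choice of sign at zero. Combining the two choices over predictable sets shows that $|D|-\int\kappa\,dD$ is nondecreasing. We have $D_0=D_1=0$. Localising the martingale part and taking expectations therefore gives

$$0\ge\mathsf E\int_0^1\kappa_t\,(dA_t-y\,dt)+\mathsf E\int_0^1|dR^y_t|.$$

The last term is $V_y(Y^y)$, which is at least $c_y=\mathsf E\int_0^1|dA_t-y\,dt|$. Hence $\kappa\,(dA-y\,dt)=-|dA-y\,dt|$. Thus, almost everywhere, $\zeta\le y$ on $\{F>Y^y\}$ and $\zeta\ge y$ on $\{F<Y^y\}$. For rationals $y<\zeta_t<y'$ this means $Y^{y'}_t\le F_t\le Y^y_t$, and the claim follows from Lemma 2.1(ii).

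*Conclusion.* Widening the obstacles changes each $Y^x$ by at most $1/n$, and $|Y^x-Y^{x'}|\le|x-x'|$ by (2.3). So almost everywhere

$$|L^n_t-F_t|\le\min\big(1/n+|\xi^n_t-\zeta_t|,\ 2\Gamma+1\big).$$

Hence $L^n\to F$ in $L^1(\mathsf P\times dt)$. This holds for every shortest path, so $F=U$ by right-continuity. Under (B), Theorem 5.1 gives $U=L$. $\square$

**Remark 5.3.** For deterministic obstacles, an upper line raised by $1/n$ is upper for the widened obstacles, and a lower line lowered by $1/n$ is lower for them. So $L^n$ is within $1/n$ of the common value (1.1). Whenever a path of finite length exists, Theorem 5.2 thus recovers [17, Theorem 5.1], including the case where the obstacles touch.

**Remark 5.4.** Curved lines correspond to random Lagrangians. Assume (A) and (B), let $f$ be general, and put

$$\Phi_t(v)=\sup_x\Big[xv-\int_0^xf_t(y)\,dy\Big]=\int_0^\infty\big(v-f_t(y)\big)^+dy+\int_{-\infty}^0\big(v-f_t(y)\big)^-dy .$$

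Let $F$ be a path such that $F_t-\int_0^tv_s\,ds$ is a martingale, where $v$ is progressively measurable and integrable. Replace $\xi_t$ and $y$ by $f_t(\xi_t)$ and $f_t(y)$ in the integrals leading to (5.4). Passing to the limit as before, and using symmetry, gives

$$\mathsf E\int_0^1\big(f_t(\xi_t)-f_t(y)\big)^\pm dt\le\mathsf E\int_0^1\big(v_t-f_t(y)\big)^\pm dt .$$

Integration in $y$ yields $\mathsf E\int_0^1\Phi_t(f_t(\xi_t))\,dt\le\mathsf E\int_0^1\Phi_t(v_t)\,dt$. So no such path has smaller expected action than $L$.

## References

[1] Bank, P. *and* El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. *Ann. Probab.* 32 (1030–1067).

[2] Bismut, J. M. (1977). Sur un problème de Dynkin. *Z. Wahrsch. Verw. Gebiete* 39 (31–53).

[3] Boetius, F. (2005). Bounded variation singular stochastic control and Dynkin game. *SIAM J. Control Optim.* 44 (1289–1321).

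[4] Burdzy, K., Kang, W. *and* Ramanan, K. (2009). The Skorokhod problem in a time-dependent interval. *Stochastic Process. Appl.* 119 (428–452).

[5] Dellacherie, C. *and* Meyer, P. A. (1982). *Probabilities and Potential B.* North-Holland.

[6] Guo, X. *and* Tomecek, P. (2008). Connections between singular control and optimal switching. *SIAM J. Control Optim.* 47 (421–443).

[7] Karatzas, I. *and* Wang, H. (2001). Connections between bounded-variation control and Dynkin games. In *Optimal Control and Partial Differential Equations.* IOS Press.

[8] Klimsiak, T. (2015). Reflected BSDEs on filtered probability spaces. *Stochastic Process. Appl.* 125 (4204–4241).

[9] Klimsiak, T. (2021). Non-semimartingale solutions of reflected BSDEs and applications to Dynkin games. *Stochastic Process. Appl.* 134 (208–239).

[10] Kosmala, T. *and* Moriarty, J. (2023). Optimal stopping with nonlinear expectation: geometric and algorithmic solutions. arXiv:2306.17623.

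[11] Kruk, Ł., Lehoczky, J., Ramanan, K. *and* Shreve, S. (2007). An explicit formula for the Skorokhod map on $[0,a]$. *Ann. Probab.* 35 (1740–1768).

[12] Lepeltier, J. P. *and* Maingueneau, M. A. (1984). Le jeu de Dynkin en théorie générale sans l'hypothèse de Mokobodski. *Stochastics* 13 (25–44).

[13] Lifshits, M. *and* Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* 125 (401–427).

[14] Ma, J. *and* Wang, Y. (2009). On variant reflected backward SDEs, with applications. *J. Appl. Math. Stoch. Anal.* Article 854768.

[15] Moriarty, J. (2025). Iterated harmonic envelopes for multidimensional optimal stopping. arXiv:2505.09725.

[16] Overgaard, N. C. (2019). On the taut string interpretation and other properties of the Rudin–Osher–Fatemi model in one dimension. *J. Math. Imaging Vision* 61 (1276–1300).

[17] Peskir, G. (2012). A duality principle for the Legendre transform. *J. Convex Anal.* 19 (609–630).

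[18] Protter, P. E. (2005). *Stochastic Integration and Differential Equations.* Second edition. Springer.

[19] Rao, K. M. (1969). Quasi-martingales. *Math. Scand.* 24 (79–92).

[20] Sexton, J. (2015). Nash equilibrium and the Legendre transform in optimal stopping games with one dimensional diffusions. *J. Convex Anal.* 22 (177–218).
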